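# The computational cost of robust Bayesian graphical modeling with γ-divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAP γ-posterior of Onizuka and Hashimoto is a posterior distribution for a Gaussian precision matrix that rejects any number of extreme outliers. It cannot concentrate as the sample size $n$ grows unless it is raised to a power $\beta\to\infty$. We study the worst-case cost of sampling its $\beta$th power under the graphical lasso prior. For $k=\beta/\gamma\ge1$, we give a sampler whose running time is $n^k$ times a polynomial in $\log n$, the dimension and the precision. If refuting random 3XOR systems takes exponential time, then every sampler needs time $n^{\Omega(k)}$ for large $k$, so this exponent is optimal up to a constant factor. Under the Gap Exponential Time Hypothesis, an efficiently computable nondecreasing integer schedule $\beta_n\le n$ admits a polynomial-time sampler if and only if it is bounded. We also show that the posterior mode is NP-hard to compute for every fixed $\gamma$, and that the weighted Bayesian bootstrap with global minimization has no polynomial-time sampler unless NP ⊆ BPP.

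## 1 Introduction

A Gaussian graphical model describes observations $y_1,\dots,y_n\in\mathbb R^p$ by the distribution $\mathcal N_p(0,\Omega^{-1})$. The precision matrix $\Omega$ belongs to the cone $\mathcal M^+$ of positive definite matrices, and its zeros encode conditional independence. The graphical lasso (Friedman et al., 2008) penalizes $\|\Omega\|_1=\sum_{j,l}|\omega_{jl}|$, and the Bayesian graphical lasso (Wang, 2012) uses the corresponding prior. Both are sensitive to outliers.

Hirose et al. (2017) replaced the likelihood by the γ-divergence of Fujisawa and Eguchi (2008). With zero mean and a penalized diagonal, their γ-lasso minimizes

$$
L(\Omega)=-\frac1\gamma\log\Big\{\frac1n\sum_{i=1}^n e^{-\gamma y_i^\top\Omega y_i/2}\Big\}-\frac{\log|\Omega|}{2(1+\gamma)}+\lambda\|\Omega\|_1 .\tag{1}
$$

Onizuka and Hashimoto (2023) introduced the MAP γ-posterior, whose density is proportional to $e^{-L}$. They proved that it discards observations that move to infinity, whatever their proportion. Regarding the density as intractable, they used the weighted Bayesian bootstrap (WBB) of Newton et al. (2021), which minimizes a randomly weighted version of (1) for each draw.

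Nikai and Muroya (2026) studied existence and breakdown points for the γ-lasso. Computational work on related divergences (Okuno, 2023; Frazier et al., 2024) addresses an integral term that is explicit in the Gaussian case. Hardness results are known for combinatorial robust estimators (Bernholt, 2006) and for robust subspace recovery (Hardt and Moitra, 2013). Ma et al. (2019) and Talwar (2019) constructed objectives for which sampling is easier than optimization. We know of no earlier polynomial-time sampler for the MAP γ-posterior, and of no computational lower bound for it or for (1).

In this paper, we ask how far this posterior can be sharpened while it remains computable. Its powers $e^{-\beta L}$ keep the mode and the rejection of outliers, and consistency requires $\beta\to\infty$. For fixed $\beta\ge\gamma$ we obtain a sampler with exponent $\beta/\gamma$ in $n$, so the original posterior can be sampled in polynomial time. Under an exponential hardness hypothesis for random 3XOR, this exponent is optimal up to a constant factor when $\beta/\gamma$ is large. Under Gap-ETH we obtain a weaker exponent, which still excludes polynomial time for growing $\beta$. Finally, the global optimization on which the WBB relies is NP-hard. All lower bounds concern worst-case data and a dimension that may grow.

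Section 2 gives the sampler and the lower bounds. Section 3 treats the existing computational methods, and Section 4 discusses limitations. The propositions are proved in Appendix A, using estimates for the graphical lasso prior from Appendix B.

## 2 Sampling robust Bayesian graphical models

### *2.1 Tempered MAP γ-posterior distribution*

Fix rational $\gamma,\lambda>0$. For a positive integer $\beta$, let $\pi_{\gamma,\beta}\propto e^{-\beta L}$ on $\mathcal M^+$. Put

$$
k=\frac\beta\gamma,\qquad a=\frac{\beta}{2(1+\gamma)},\qquad \Theta=\beta\lambda\Omega,\qquad u_i=\frac{y_i}{\sqrt{2\lambda}} .
$$

The density of $\Theta$ is then proportional to

$$
|\Theta|^a e^{-\|\Theta\|_1}\Big\{\frac1n\sum_{i=1}^n e^{-u_i^\top\Theta u_i/k}\Big\}^{k}.\tag{2}
$$

Since $|\Theta|^ae^{-\|\Theta\|_1}$ is integrable, the dominated convergence argument of Onizuka and Hashimoto gives posterior robustness for every $\beta$. A bounded $\beta$, however, prevents concentration.

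**Proposition 1.** *For all data and all $\Omega_0\in\mathcal M^+$, the set $\{\|\Omega-\Omega_0\|_1<\|\Omega_0\|_1/3\}$ has $\pi_{\gamma,\beta}$-probability at most $(1+2^{-ap-p(p+1)/2})^{-1}$.*

We assume that the data are rational, with at most $\ell$ bits per entry.

**Definition 1.** A *sampler* takes the data and $\eta\in(0,1)$ and returns a symmetric matrix. This matrix can be coupled with an exact draw so that, with probability at least $1-\eta$, all entries differ by at most $\eta$. The *sampling exponent* $\mathrm{ex}(\gamma,\beta)$ is the infimum of all $x$ for which $\pi_{\gamma,\beta}$ has a sampler with running time $n^x\,\mathrm{poly}(p,\ell,1/\eta)$. The polynomial may depend on $\gamma,\beta,\lambda$ and $x$.

As usual in log-concave sampling, we count arithmetic operations and do not track rounding inside the sampling subroutines. Below, $C$ denotes an absolute constant that may change from line to line.

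### *2.2 Posterior computation*

We use the following result of Lovász and Vempala (2006, 2007); see also Kook and Vempala (2024). Let $f$ be an integrable log-concave function that can be evaluated. Suppose that we know a ball of radius $r_1$ in its level set of probability $1/8$, and that the second moment about the center of the ball is at most $r_2^2$. Then $f/\int f$ can be sampled within total variation distance $\varepsilon$ in time polynomial in the dimension, $\log(r_2/r_1)$ and $\log(1/\varepsilon)$. With probability $3/4$, $\int f$ can be estimated to relative error $\varepsilon$ in time polynomial in the same quantities and $1/\varepsilon$.

**Theorem 1.** *The distribution $\pi_{\gamma,\beta}$ has a sampler with running time $n^{1+|k-1|}\,\mathrm{poly}(p,\ell,1/\eta,\beta,\log n)$. In particular, $\mathrm{ex}(\gamma,\beta)\le k$ for $k\ge1$.*

**Proof:** The functions $f_i(\Theta)=|\Theta|^a\exp(-\|\Theta\|_1-u_i^\top\Theta u_i)$ are log-concave, and (2) is proportional to $(\sum_if_i^{1/k})^k$.

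We first check that the cited result applies to $f_i$. By homogeneity, $G=\|\Theta\|_1+u_i^\top\Theta u_i$ has the $\mathrm{Ga}(ap+p(p+1)/2,1)$ distribution under $f_i$, which bounds the second moment. Maximizing along a ray gives
$$\log\{\max f_i/f_i(\Theta)\}\ge G-ap-ap\log\{G/(ap)\}.$$
The density of $G$ is at most one. Hence $\{f_i\ge e^{-t}\max f_i\}$ has probability below $1/8$ for $t=1/\{C(1+ap)\}$. Stationarity shows that the eigenvalues of the mode lie between $a/(p+\|u_i\|_2^2)$ and $ap$. This level set therefore contains a ball around the mode with $\log(1/r_1)$ polynomially bounded, and convex optimization locates it.

Put $\varepsilon=\eta/10$. By taking medians, obtain estimates $\hat Z_i$ of $Z_i=\int f_i$ that all have relative error at most $\varepsilon$, with probability $1-\varepsilon$. Draw $i$ with probability proportional to $\hat Z_i$, draw $\Theta$ from $f_i/Z_i$, and accept it with probability

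$$
\frac{\{\sum_jf_j(\Theta)^{1/k}\}^k}{\max(1,n^{k-1})\sum_jf_j(\Theta)} .
$$

By Hölder's inequality this ratio lies in $[n^{-|k-1|},1]$. The density of an accepted draw is proportional to (2) times a factor in $[1-\varepsilon,1+\varepsilon]$. It suffices to make $J=\lceil n^{|k-1|}\log(1/\varepsilon)\rceil$ proposals, each with total variation error $\varepsilon/J$. Each acceptance step needs $n$ function evaluations. ∎

### *2.3 A combinatorial problem inside the posterior*

A *subcube* $\mathcal C$ of $\{\pm1\}^N$ fixes the signs of some coordinates and leaves the other $\dim\mathcal C$ coordinates free. Given $\sigma_1,\dots,\sigma_n\in\{\pm1\}^N$, let $\mu(\mathcal C)$ be the fraction of them in $\mathcal C$. For $c>0$, define

$$
V(c)=\max_{\mathcal C}\{\log\mu(\mathcal C)-c\dim\mathcal C\}.
$$

For all $z\in[0,1]^N$ and $s\in\{\pm1\}^N$,

$$
\frac1n\sum_{i=1}^n\prod_{j:\sigma_{ij}\ne s_j}z_j\le e^{V(c)}\prod_{j=1}^N\{1+z_j(e^c-1)\}.\tag{3}
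$$

Indeed, independently for each $j$, leave coordinate $j$ free with probability $z_j$ and otherwise fix it at $s_j$. The two sides of (3) are $E\mu(\mathcal C)$ and $e^{V(c)}Ee^{c\dim\mathcal C}$.

We encode the $\sigma_i$ in observations that almost cancel the Laplace penalty on part of one row of $\Theta$. Positive definiteness couples this row to the rest of the matrix. The next proposition shows that the coupling becomes negligible after adding polynomially many variables that are identically zero. Variables are indexed by $0,\dots,q$, so $p=q+1$.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Let $\sigma_1,\dots,\sigma_n\in\{\pm1\}^d$, $0<\delta\le1/2$, $M\ge\{d(a+1/a)/\delta\}^{C_0}$ and $M^5\le q\le2M^5$. For the observations*
$$u_i=\big(M,\,-(1-\delta)\sigma_i/M,\,0,\dots,0\big),$$
*the law of $v=(\theta_{01},\dots,\theta_{0d})$ under (2) is within total variation distance $1/100$ of the law with density proportional to $e^{-2\|v\|_1}F(v)$, where*
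$$F(v)=\Big\{\frac1n\sum_{i=1}^ne^{2(1-\delta)\sigma_i^\top v/k}\Big\}^k .$$

We always take $\delta$ rational and $\sqrt{2\lambda}M$ an integer, so that the $y_i$ are rational. One posterior draw then reveals $V(c)$, with an error that decreases as $k$ grows.

**Proposition 3.** *Let each $\sigma_i\in\{\pm1\}^N$ have at most $b$ plus signs. Let $R$ be a positive integer with $\kappa=k/R\ge1$. One can construct $n$ observations, of dimension $p\le\{2Nk(a+1/a)e^{c\kappa}\}^C$ and with $O(\log p)$ bits per entry, with the following property. One call to a sampler with $\eta=\min\{1/100,1/(8\beta\lambda)\}$ yields a number $S$ such that*
$$
|S-V(c)|\le\frac N\kappa\Big\{9+\log\Big(1+\frac{b\kappa}N\Big)\Big\}\tag{4}
$$
*with probability at least $0.95$. The bounds on $p$ and the bit length hold up to factors depending only on $\lambda$. The remaining computation takes time $n\,\mathrm{poly}(p)$.*

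### *2.4 Lower bounds*

A random 3XOR system has $m$ binary variables and $\Delta m$ independent equations modulo 2. Each equation has three independent uniform indices and a uniform right-hand side. A *refuter* is a randomized algorithm with two properties for all large $m$. It accepts every system in which $9/10$ of the equations can be satisfied, with probability at least $2/3$. It accepts a random system with probability at most $1/3$. We use the following unproved hypotheses.

- **(X)** For every $\Delta$ there is $c_0>0$ such that no refuter runs in time $O(2^{c_0m})$.
- **(X′)** For every $\Delta$, no refuter runs in polynomial time.
- **(G)** There are $\varepsilon_0,c_0>0$ such that no randomized $O(2^{c_0m})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\varepsilon_0)m$ clauses can be satisfied.

Hypothesis (X′) is the XOR form of the hypothesis of Feige (2002); see also Alekhnovich (2003). Its exponential version (X) is supported by the linear-degree sum-of-squares lower bounds of Grigoriev (2001) and Schoenebeck (2008). Hypothesis (G) is the randomized Gap Exponential Time Hypothesis, or Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017).

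The next proposition relates these hypotheses to $V(c)$. Part (a) adapts Feige's reduction to dense subgraph problems and the randomized products of Berman and Schnitger (1992). Part (b) uses the birthday repetition idea of Aaronson et al. (2014); Chalermsook et al. (2017) give related bounds for bicliques.

**Proposition 4.** *(a) Let $\Delta$ be a sufficiently large absolute constant. Given a 3XOR system, $N=2m$ and an integer $30\le t\le N/200$, one can draw $n=256^tN$ sign vectors, each with at most $3t$ plus signs, in time $n\,\mathrm{poly}(N)$. Put $c=6t/N$ and $V_0=t\log0.225-3t-\log2$. With probability $1-o(1)$, we have $V(c)\ge V_0$ if $9/10$ of the equations can be satisfied, and $V(c)\le V_0-t/3$ if the system is random.*

*(b) Fix a rational $0<s\le1/4$ and put $c=-\log(1-s)-s^2/2$. Given a graph with $N$ vertices and independence number $\alpha$, one can draw $n$ sign vectors and compute a number $V_0$ in time $e^{3sN}\mathrm{poly}(N)$. With probability $1-o(1)$,*
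$$e^{sN}\le n\le2Ne^{3sN},\qquad|V(c)-V_0-s^2\alpha/2|\le2 .$$

**Theorem 2.** *In (a) and (b), the constants $c_1,k_0>0$ depend only on the hypothesis.*

*(a) Under (X), $c_1k\le\mathrm{ex}(\gamma,\beta)\le k$ whenever $k=\beta/\gamma\ge k_0$.*

*(b) Under (G), $\mathrm{ex}(\gamma,\beta)\ge c_1\sqrt{k/\log k}$ whenever $k\ge k_0$.*

*(c) Assume (G) and fix any $\gamma$. Let $\beta_n\le n$ be nondecreasing positive integers, computable in time polynomial in $n$. Then $\pi_{\gamma,\beta_n}$ has a sampler with running time $\mathrm{poly}(n,p,\ell,1/\eta)$ if and only if $\beta_n$ is bounded.*

*The lower bounds in (a) and (b) hold already for data with $p\le(\log n)^{O(1)}$.*

**Proof:** (a) The upper bound is Theorem 1. For the lower bound, let $k\ge40000$ and let $m$ be large. Apply Proposition 4(a) with $t=\lceil100N/k\rceil\le200N/k$, and then Proposition 3 with $R=1$ and $b=3t$. The error in (4) is at most
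$$\frac t{100}(9+\log601)<\frac t6 .$$
Comparing $S$ with $V_0-t/6$ therefore gives a refuter.

Here $ck\le1200$, so $p=\mathrm{poly}(N)$. Also $\log n\asymp N$ for fixed $k$, and $n\le N2^{3200m/k}$. A sampler with exponent $x$ thus gives a refuter with running time $2^{3200m\max(x,1)/k}\mathrm{poly}(m)$. By (X), $\max(x,1)\ge c_0k/3200$. This proves (a) for large $k_0$.

(b) Given a formula, form the usual graph on its $N=3m$ literal occurrences. Two occurrences are adjacent if they share a clause or contradict each other. The independence number equals the largest number of clauses that can be satisfied. In Proposition 4(b), the two cases of (G) therefore separate $V(c)-V_0$ by at least $\varepsilon_0s^2N/6-4$.

Let $\kappa_0$ be large, and choose a rational $s=O(\sqrt{\log\kappa_0/\kappa_0})$ such that
$$\frac{9+\log(1+2\kappa_0)}{\kappa_0}\le\frac{\varepsilon_0s^2}{20}.$$
For any $k\ge\kappa_0$, apply Proposition 3 with $R=\lfloor k/\kappa_0\rfloor$ and $b=N$. Then $\kappa_0\le\kappa\le2\kappa_0$, so (4) distinguishes the two cases for large $m$.

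Now take $\kappa_0=k$. Again $p=\mathrm{poly}(N)$ and $\log n\asymp N$. A sampler with exponent $x$ decides the gap problem in time $e^{9sm\max(x,1)}\mathrm{poly}(m)$. By (G), $\max(x,1)\ge c_0\log2/(9s)$, which proves (b).

(c) Theorem 1 covers bounded schedules. Suppose that $\beta_n\to\infty$ and that a polynomial-time sampler exists. Fix $\kappa_0$ and use the construction in (b). Since $n\ge e^{sN}$, we have $\beta_n/\gamma\ge\kappa_0$ for large $m$.

The quantity $c\kappa$ is bounded in terms of $\kappa_0$, and $\beta_n\le n$. Hence the total running time is $O\{(Ne^{3sN})^D\}$, where $D$ does not depend on $\kappa_0$. A large $\kappa_0$ makes $s$ small enough to contradict (G). ∎

By Proposition 1 and Theorem 2(c), under Gap-ETH no such schedule is both consistent in a fixed dimension and samplable in polynomial time on all inputs.

## 3 Comparison with existing methods

### *3.1 Bayesian graphical lasso*

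The posterior of Wang (2012) is log-concave. For fixed data, $\pi_{\gamma,\beta}$ also has a log-concave limit as $\gamma\to0$. Under either hypothesis of Theorem 2, the worst-case exponent nevertheless tends to infinity in this limit. There is no conflict, because the hard data depend on $\gamma$.

When $k$ is an integer, expanding the power in (2) gives an exact data augmentation. Given $\Omega$, draw $k$ independent labels with probabilities proportional to $\exp(-\gamma y_i^\top\Omega y_i/2)$. Given the labels, $\Omega$ has a Bayesian graphical lasso posterior with sample size parameter $2a$, so Wang's block updates apply. This covers the values $\gamma=0.05$ and $0.1$ used by Onizuka and Hashimoto. We make no claim about the mixing time of this chain.

### *3.2 The γ-lasso*

The same combinatorial problem is encoded in the minimum of (1).

**Proposition 5.** *Given $\sigma_1,\dots,\sigma_n\in\{\pm1\}^N$, $1/N\le c\le1$ and $0<\eta<1$, one can construct $n$ observations and a number $L_0$, in time $\mathrm{poly}(n,N,1/\eta)$, such that*
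$$|\gamma(L_0-\min L)-V(c)|\le\eta.$$
*The entries of the observations are bounded by a constant depending only on $\lambda$.*

**Theorem 3.** *Fix any $\gamma$ and $\lambda$.*

*(a) Unless P = NP, no deterministic algorithm minimizes $L$ to additive error $\eta$ in time $\mathrm{poly}(n,p,\ell,1/\eta)$.*

*(b) Additive error $(\log n)/\gamma+\eta$ is attainable in that time. Under (X′), additive error $(\log n)/(50\gamma)$ is not attainable in polynomial time.*

**Proof:** (a) We reduce from deciding whether a graph on $N$ vertices has a clique of size $r$, where $12\le r\le N$. For each edge, take the sign vector with plus signs exactly at its endpoints. Put
$$c=\frac1r+\frac1{r-1},\qquad\varphi(x)=\log\frac{x(x-1)}2-cx .$$
The function $\varphi$ is concave, $\varphi'(r)=0$, and $\varphi''\le-2/(r+1)^2$ on $(1,r+1]$. Hence $\varphi(x)\le\varphi(r)-(r+1)^{-2}$ for every integer $x\ge2$ other than $r$.

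A subcube of dimension $x$ with no coordinate fixed at $+1$ contains exactly the edges spanned by its free vertices. Any other subcube contains at most $\max(1,x)$ edges, and
$$\log\max(1,x)-cx\le\log(r/2)-1\le\varphi(r)-1.$$
Thus $V(c)+\log n$ equals $\varphi(r)$ if the clique exists, and is at most $\varphi(r)-(r+1)^{-2}$ otherwise. Proposition 5 completes the reduction.

(b) Let $L_i$ be the convex objective (1) for the single observation $y_i$. Then
$$\min_iL_i\le L\le\min_iL_i+(\log n)/\gamma,$$
so it suffices to solve $n$ convex problems.

For the lower bound, use Proposition 4(a) with $t=\lceil\log N\rceil$. Then $n=\mathrm{poly}(N)$ and $\log n\le7t$. By Proposition 5, the stated accuracy determines $V(c)$ within $0.14t+1$. This is below $t/6$ for large $N$, and gives a polynomial-time refuter. ∎

Under (X′), fitting the best single observation therefore has the optimal worst-case guarantee among polynomial-time algorithms, up to a constant factor.

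### *3.3 Weighted Bayesian bootstrap*

Draw $(w_0,\dots,w_n)$ from $(n+1)\,\mathrm{Dirichlet}(1,\dots,1)$. Let $L_w$ be (1) with the $i$th summand multiplied by $w_i$ and the penalty multiplied by $w_0$. A *WBB draw* is a global minimizer of $L_w$, with ties broken by any measurable rule.

**Theorem 4.** *Fix any $\gamma$ and $\lambda$. Unless NP ⊆ BPP, the law of a WBB draw has no sampler with running time $\mathrm{poly}(n,p,\ell,1/\eta)$.*

**Proof:** Take the data from Theorem 3(a), let $\varepsilon\le1/10$, and repeat each observation $\lceil2n/\varepsilon^2\rceil$ times. This leaves $L$ unchanged. Represent the weights as normalized independent exponential variables. By Chebyshev's inequality, with probability at least $\varepsilon/4$, both $w_0$ and the average weight in every group of copies lie in $[1-3\varepsilon,1+3\varepsilon]$. On this event,
$$|L_w(\Omega)-L(\Omega)|\le C\varepsilon(1/\gamma+\lambda\|\Omega\|_1).$$

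Differentiating along rays shows that minimizers of both objectives satisfy $\lambda\|\Omega\|_1\le p$. On the same event, a WBB draw $\hat\Omega$ therefore has
$$L(\hat\Omega)\le\min L+C\varepsilon(p+1/\gamma).$$

Run the sampler with $\eta\le\varepsilon/8$ and add $p\eta I$ to its output. When the coupling succeeds, the result dominates $\hat\Omega$ in the semidefinite order. The determinant term of $L$ then does not increase, and the other terms increase by at most $\eta\,\mathrm{poly}(p)$. Take $\varepsilon$ and $\eta$ inverse polynomial, and keep the best positive definite output among $O(1/\varepsilon)$ runs. This decides the clique problem with probability at least $2/3$. ∎

The majorize-minimization iteration used by Onizuka and Hashimoto is a local method. Theorem 4 does not say that it is slow. It says that, unless NP ⊆ BPP, no polynomial-time implementation reproduces the WBB law on all data. The posterior that the WBB was meant to approximate does have a polynomial-time sampler, by Theorem 1.

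## 4 Concluding remarks

Under (X), the sampling exponent of the tempered MAP γ-posterior has order $\beta/\gamma$ when this ratio is large. Our constants are large, and Theorem 2(a) and (b) say nothing about $\beta=1$ with $\gamma=0.05$ or $0.1$. Theorems 1, 2(c), 3 and 4 do apply to these values of $\gamma$. Theorem 1 is a complexity bound, and we have not tested its sampler numerically.

Three questions remain open. The first is the best constant in the exponent. The second is whether Gap-ETH alone gives a lower bound linear in $k$. The third is the cost of sampling on typical contaminated Gaussian data, which our worst-case bounds do not address.

## A Proofs of propositions

We use four standard facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A real log-concave variable satisfies $E\exp\{|X-EX|/(C\,\mathrm{sd}X)\}\le2$. If it is nonnegative, then $EX^2\le C(EX)^2$ (see Lovász and Vempala, 2007).
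- **(F3)** Consider a density proportional to $e^{-U_1-U_2}$ on an open convex set, with $\nabla^2U_1\succ0$ and $U_2$ convex. Then $\mathrm{Var}\,\psi\le E[\nabla\psi^\top(\nabla^2U_1)^{-1}\nabla\psi]$ (Brascamp and Lieb, 1976).
- **(F4)** If $dQ\propto e^{-g}dP$, then $E_Qg\le-\log E_Pe^{-g}$, because relative entropy is nonnegative.

**Proof of Proposition 1:** Let $A$ be the set in question. The sets $A$ and $A/2$ are disjoint. By (2), halving a matrix multiplies the density by at least $2^{-ap}$. Hence $\pi_{\gamma,\beta}(A/2)\ge2^{-ap-p(p+1)/2}\pi_{\gamma,\beta}(A)$. ∎

**Proof of Proposition 2:** Let $\nu$ have density proportional to $|\Theta|^a\exp(-\|\Theta\|_1-M^2\theta_{00})$. We have
$$u_i^\top\Theta u_i=M^2\theta_{00}-2(1-\delta)\sigma_i^\top v+\frac{(1-\delta)^2}{M^2}\sum_{j,l=1}^d\sigma_{ij}\sigma_{il}\theta_{jl}.$$
By symmetry, $(E_\nu\theta_{jl})_{1\le j,l\le d}$ is a multiple of the identity. The mean of the last term thus does not depend on $i$. The posterior is therefore proportional to $F(v)e^{r'}d\nu$, where
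$$|r'|\le r:=M^{-2}\sum_{j,l=1}^d|\theta_{jl}-E_\nu\theta_{jl}| .$$
Lemma 3 below, (F2) and convexity give $E_\nu e^{r/s}\le2$ with $s=Cd^2M^{-1/3}\log M$.

Put $\phi(v)=e^{-2\|v\|_1}$, which is a probability density, and $Z=\int\phi F$. Jensen's inequality gives $Z\ge1$. Let $\varepsilon=10^{-4}$ and $T=\delta^{-1}\{d\log(2/\delta)+\log(1/\varepsilon)\}$. Since $F\le e^{2(1-\delta)\|v\|_1}$,
$$\int_{\|v\|_1>T}\phi\max(1,F)\le e^{-\delta T}(2/\delta)^d=\varepsilon .$$

By Lemma 2 below, the density of $v$ under $\nu$ is $\phi h/\bar h$, where $\bar h=\int\phi h$ and $h\le h(0)$. For large $C_0$, that lemma also gives $h\ge(1-\varepsilon)h(0)$ on $\{\|v\|_1\le T\}$. Hence $|h/\bar h-1|$ is at most $3\varepsilon$ on this set and at most one elsewhere. It follows that
$$\int\phi F\,|h/\bar h-1|\le4\varepsilon Z .$$

Next, $E_\nu F^{1+\delta}\le2\int e^{-2\delta^2\|v\|_1}dv=2\delta^{-2d}$. The exponent conjugate to $1+\delta$ is $t=1+1/\delta\le2/\delta$, and $t\le1/s$ for large $C_0$. Since $e^{tr}1_{\{r>\varepsilon\}}\le e^{r/s-(1/s-t)\varepsilon}$, Hölder's inequality gives
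$$E_\nu\big[Fe^r1_{\{r>\varepsilon\}}\big]\le6\delta^{-2d}e^{-\varepsilon\delta/(2s)}\le\varepsilon$$
for large $C_0$. Therefore
$$E_\nu[F|e^{r'}-1|]\le(e^\varepsilon-1)E_\nu F+\varepsilon\le4\varepsilon Z.$$
The unnormalized posterior density of $v$ is thus within $8\varepsilon Z$ of $\phi F$ in $L_1$. Normalizing proves the claim. ∎

**Proof of Proposition 3:** Repeat each coordinate of $\sigma_i$ exactly $R$ times, and apply Proposition 2 with $d=NR$. Choose the integer $1/\delta$ so that
$$\rho:=\frac{\kappa\delta}{2(1-\delta)}\in\big[e^{-c\kappa}/4,\ e^{-c\kappa}/2\big].$$
Then $2\le1/\delta\le1+2\kappa e^{c\kappa}$, which gives the bound on $p$.

Put $x=4(1-\delta)v/\kappa$, with coordinates $x_{jr}$ for $j\le N$ and $r\le R$. Write $t_-=\max(-t,0)$. Let $P$ be the law of independent Laplace variables with rate $\rho$. The approximating law in Proposition 2 becomes proportional to $H^kdP$, where
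$$H(x)=\frac1n\sum_i\exp\Big\{-\frac1R\sum_{j,r}(\sigma_{ij}x_{jr})_-\Big\}.$$

Let $X_j^+$ and $X_j^-$ be the averages over $r$ of the positive and negative parts of $x_{jr}$. Put $z_j=\exp\{-\max(X_j^+,X_j^-)\}$ and
$$S(x)=\log H(x)-\sum_j\log\{1+z_j(e^c-1)\}.$$
Applying (3), with $s_j$ the sign of the larger part, shows that $S(x)\le V(c)$ for all $x$.

For the other direction, let $\mathcal C$ attain $V(c)$ and put $\varepsilon=(1+b\kappa/N)^{-1}$. Consider the event that $x_{jr}$ has the sign prescribed by $\mathcal C$ for every fixed $j$, and lies in $[-\varepsilon,0]$ for every free $j$. Its $P$-probability is at least
$$2^{-R(N-\dim\mathcal C)}(\rho\varepsilon/4)^{R\dim\mathcal C}\ge e^{-ck\dim\mathcal C}(\varepsilon/16)^{NR}.$$
On this event $H\ge\mu(\mathcal C)e^{-b\varepsilon}$. Since $kb\varepsilon\le NR$,
$$E_PH^k\ge e^{kV(c)}\{\varepsilon/(16e)\}^{NR}.\tag{5}$$

By convexity,
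$$\{1+z_j(e^c-1)\}^k\le(1+z_je^{c\kappa})^R\le2^{R-1}(1+z_j^Re^{ck}).$$
Moreover $z_j^R\le\exp(-\sum_r|x_{jr}|/2)$, so $E_Pz_j^R\le(2\rho)^R\le e^{-ck}$. Independence now gives
$$E_P\big[H^k1_{\{S\le V(c)-t\}}\big]\le e^{k(V(c)-t)}2^{NR}.\tag{6}$$
For $t=(N/\kappa)\{8+\log(1/\varepsilon)\}$, the ratio of (6) to (5) is at most $(32e^{-7})^{NR}<0.03$.

Finally, $S$ is $2N$-Lipschitz in the maximum norm of $x$. An entrywise error $\eta$ in $\Omega$ changes it by at most $8\beta\lambda\eta N/\kappa\le N/\kappa$. The three failure probabilities sum to at most $0.03+0.01+0.01$. ∎

**Proof of Proposition 4:** We identify a sign vector with the set of its plus signs. We use the Chernoff bound $P(X\ge x)\le2^{-x}$, valid for binomial $X$ and $x\ge6EX$.

(a) The $N$ coordinates are the literals. Each equation gives four *terms*: the triples of literals that assign values of the right parity to its three positions. Let $P(U)$ be the fraction of terms contained in a set $U$ of literals. Each $\sigma_i$ is the union of $t$ independent uniform terms. Let $\hat P(U)$ be the fraction of the $\sigma_i$ contained in $U$. Given the system, its mean is $P(U)^t$.

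Suppose that an assignment satisfies $9/10$ of the equations. Its true literals form a set with $|U|=N/2$ and $P(U)\ge0.225$. With probability $1-o(1)$, $\hat P(U)\ge0.225^t/2$. The subcube that is free on $U$ and equals $-1$ elsewhere gives $V(c)\ge V_0$.

For a random system, $EP(U)=(|U|/N)^3$. For large $\Delta$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,
$$P(U)\le(|U|/N)^3+e^{-3}/100\quad\text{for all }U.$$
Since $x^3e^{-6x}\le e^{-3}/8$, we obtain $P(U)e^{-6|U|/N}\le0.135e^{-3}$.

With probability at least $1-2^{-N}$, we also have $\hat P(U)\le\max\{6P(U)^t,\,2\cdot256^{-t}\}$ for all $U$. As $1/256<0.135e^{-3}$, it follows that
$$\hat P(U)e^{-c|U|}\le6(0.135e^{-3})^t.$$
A subcube with $\mu(\mathcal C)>0$ fixes at most $3t$ coordinates at $+1$. Freeing them costs at most $3ct\le0.09t$. Therefore
$$V(c)\le V_0-t\log(5/3)+0.09t+\log12\le V_0-t/3 .$$

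(b) Draw $n_0=\lceil Ne^{3sN}\rceil$ vertex sets, including each vertex independently with probability $s$. Keep the $n$ sets that span no edge.

Consider a subcube with free set $U$. A maximal matching in $U$ has at least $(|U|-\alpha)/2$ edges. Since $s\le1-s$, the probability $P(\mathcal C)$ that a draw is kept and lies in $\mathcal C$ satisfies
$$P(\mathcal C)\le(1-s)^{N-|U|}e^{-s^2(|U|-\alpha)/2}.$$
Hence
$$P(\mathcal C)e^{-c|U|}\le W:=(1-s)^Ne^{s^2\alpha/2}.$$
Equality holds when $U$ is a maximum independent set and all other coordinates equal $-1$. Also $n_0W\ge Ne^{sN}$.

With probability $1-o(1)$, each of the $3^N$ subcubes contains at most $\max\{6n_0P(\mathcal C),2N\}$ kept sets, and the subcube just described contains at least half its expected number. Then $n\ge n_0W/2$ and $n_0W/2\le ne^{V(c)}\le6n_0W$. Take $V_0=\log(n_0/n)+N\log(1-s)$. ∎

**Proof of Proposition 5:** Set $\beta=1$, so $k=1/\gamma$. Fix $M\ge3$, and put $K=M^2+1$ and $\varepsilon=(1+\delta)/M$ for a small rational $\delta>0$. Define
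$$\psi(w)=\min_{b>0}\{-a\log b+(1+\varepsilon^2-w^2/K)b\},\qquad\psi_0=\min_{\tau>0}(-a\log\tau+K\tau).$$
The difference $g=\psi(0)-\psi(\delta)$ has order $\delta^2$. Choose a positive integer $R$ with $c'=Rg/k\in[c-2g/k,c]$. Repeat each coordinate of $\sigma_i$ exactly $R$ times and take $u_i=(M,-\varepsilon\sigma_i)$.

Let $x$ be the off-diagonal part of row $0$ of $\Theta$, let $B$ be the remaining block, and put $\tau=\theta_{00}-x^\top B^{-1}x$. The negative logarithm of (2) is $\mathcal L=L-ap\log\lambda$, and
$$
\begin{aligned}
\mathcal L={}&-a\log\tau+K\tau+Kx^\top B^{-1}x-a\log|B|+\|B\|_1-2\delta\|x\|_1\\
&-k\log\frac1n\sum_i\exp\Big[-\frac1k\Big\{4(1+\delta)\sum_{j,r}(\sigma_{ij}x_{jr})_-+\varepsilon^2\sigma_i^\top B\sigma_i\Big\}\Big].
\end{aligned}
$$
Put $\mathcal L_0=\psi_0+NR\psi(\delta)$.

*Upper bound.* Given a subcube, take $B$ diagonal and $\tau$ optimal. In free groups, let $x_{jr}=0$ and let the diagonal entry attain $\psi(0)$. In fixed groups, let the diagonal entry $b$ attain $\psi(\delta)$, and let $x_{jr}=\pm\delta b/K$ with the prescribed sign. Then
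$$\mathcal L\le\mathcal L_0+kc'\dim\mathcal C-k\log\mu(\mathcal C).$$
Hence $\min\mathcal L\le\mathcal L_0-kV(c')$.

*Lower bound.* Let $O=\|B\|_1-\mathrm{tr}B$. For any $w$ with $\|w\|_\infty\le\delta$,
$$\sigma_i^\top B\sigma_i\ge\mathrm{tr}B-O,\qquad Kx^\top B^{-1}x\ge2w^\top x-\frac1K\Big(\sum_lw_l^2b_{ll}+\delta^2O\Big).$$
The resulting coefficient of $O$ is $1-\varepsilon^2-\delta^2/K\ge0$, so that term can be dropped. Hadamard's inequality bounds $|B|$ by the product of its diagonal.

In each group, take either $w_{jr}=0$ for all $r$, or $w_{jr}=\pm\delta$ with the sign of $x_{jr}$, whichever gives the larger bound. Put $t_j=2\sum_r|x_{jr}|/k$, and apply (3) with $z_j=e^{-t_j}$ and $s_j$ the sign of $\sum_rx_{jr}$. We obtain
$$\mathcal L\ge\mathcal L_0-kV(c')+k\sum_j\Big[(c'-\delta t_j)_+-\log\{1+e^{-t_j}(e^{c'}-1)\}\Big].$$
Each bracket is at least $-2\sqrt\delta$, as one sees by treating $t_j\le\delta^{-1/2}$ and $t_j>\delta^{-1/2}$ separately.

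Finally, $|V(c)-V(c')|\le2Ng/k$. Taking $\delta$ to be a small multiple of $(\eta/N)^2$ and $L_0=\mathcal L_0+ap\log\lambda$ completes the proof. ∎

## B The graphical lasso prior in high dimension

A *Laplace vector* has independent coordinates with density $e^{-2|t|}$. Carter and Rossell (2026) discuss how truncation to $\mathcal M^+$ affects such separable priors. The proof of Proposition 2 needs estimates that hold far into the tails.

**Lemma 1.** *Let the $q\times q$ matrix $B$ have density proportional to $|B|^ae^{-\|B\|_\Lambda}$ on $\mathcal M^+$, where*
$$\|B\|_\Lambda=\sum_j\Lambda_jb_{jj}+\sum_{j\ne l}|b_{jl}|,\qquad\Lambda_j\ge1,\qquad\sum_j\Lambda_j\le2q.$$
*Let $x$ be an independent Laplace vector. Then, for $K\ge1$,*
$$-\log E\exp(-Kx^\top B^{-1}x)\le3(Kq)^{2/3}.$$

**Proof:** Adding a positive semidefinite matrix $A$ does not decrease the determinant. The density $f$ of $B$ therefore satisfies
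$$f(B+A)\ge f(B)\exp(\|B\|_\Lambda-\|B+A\|_\Lambda).\tag{7}$$

Take $A=|t|(e_j\pm e_l)(e_j\pm e_l)^\top$. It follows that the marginal density of $b_{jl}$ satisfies $f_{jl}(b+t)\ge e^{-(\Lambda_j+\Lambda_l+2)|t|}f_{jl}(b)$. Integrating over $t$ gives $f_{jl}\le\Lambda_j+\Lambda_l$. Since $b_{jl}$ is symmetric,
$$E|b_{jl}+t|-E|b_{jl}|=E(|t|-|b_{jl}|)_+\le(\Lambda_j+\Lambda_l)t^2 .$$

Now take $A=sxx^\top$ with $s>0$, for which $x^\top(B+A)^{-1}x\le1/s$. Change variables from $B$ to $B+A$, and apply (7) and Jensen's inequality. As $Ex_j^2=1/2$,
$$-\log Ee^{-Kx^\top B^{-1}x}\le\frac Ks+E\big(\|B+A\|_\Lambda-\|B\|_\Lambda\big)\le\frac Ks+sq+s^2q^2 .$$
Choose $sq=(Kq)^{1/3}$. ∎

In the next two lemmas, $M,q,d$ and $\nu$ are as in Proposition 2 and its proof, and $K=M^2+1$. For large $C_0$, the number $M$ is large and $d\le q/80$, $K\le q$, $1/a\le q^{1/3}$ and $a+2\le q^{2/3}$.

**Lemma 2.** *Under $\nu$, the density of $v$ is proportional to $e^{-2\|v\|_1}h(v)$, where $h\le h(0)$. For $T\ge1$ and $\|v\|_\infty\le T$,*
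$$h(v)/h(0)\ge1-CdT^2M^{-1/3}.$$

**Proof:** Let $x=(v,w)$ be the off-diagonal part of row $0$. Integrating out the Schur complement shows that $x$ has density proportional to $e^{-2\|x\|_1-g(x)}$. Here
$$g(x)=-\log E\exp(-Kx^\top B^{-1}x),$$
with $B$ as in Lemma 1 and all $\Lambda_j=1$. Thus $h(v)=E_we^{-g(v,w)}$ for a Laplace vector $w$.

The function $g$ is nonnegative and invariant under signed permutations. It is convex by (F1), since $x^\top B^{-1}x$ is jointly convex. In particular $g(v,w)\ge g(0,w)$, so $h\le h(0)$. Jensen's inequality gives $g(sx)\le s^2g(x)$ for $s\ge1$. Every subgradient $\zeta$ at $x$ therefore satisfies $\zeta^\top x\le2g(x)$.

Suppose first that $\|v\|_\infty\le1$. Call $w$ *good* if at least $q/20$ of its coordinates exceed one in absolute value. Applying the subgradient inequality to sign changes and transpositions of $x$ gives
$$0\le\zeta_jx_j\ \text{ for all }j,\qquad\zeta_jx_j\le\zeta_lx_l\ \text{ whenever }|x_j|<|x_l|.$$
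For good $w$, it follows that
$$g(v,w)-g(0,w)\le\sum_{j\le d}\zeta_jv_j\le\frac{20d}q\,\zeta^\top x\le\frac{40d}q\,g(v,w).$$
Since $d\le q/80$, the difference on the left is at most $(80d/q)\,g(0,w)$.

Let $Q$ be the Laplace law of $w$ reweighted by $e^{-g(0,w)}$, and put $G=3(Kq)^{2/3}\le CqM^{-1/3}$. Lemma 1 and $h\le h(0)$ give $h(0)\ge e^{-G}$. By (F4), $E_Qg(0,w)\le G$. Each Laplace coordinate exceeds one in absolute value with probability $e^{-2}$, so Hoeffding's inequality gives $Q(w\text{ is not good})\le e^{G-q/100}$. Hence
$$\frac{h(v)}{h(0)}=E_Qe^{-\{g(v,w)-g(0,w)\}}\ge1-e^{G-q/100}-\frac{80dG}q\ge1-CdM^{-1/3}.$$

Finally, the Laplace law is a scale mixture of centered normal laws. Integrating $w$ given $B$ and the scales shows that $h(v)/h(0)=Ee^{-v^\top Av}$ for a random positive semidefinite matrix $A$. Jensen's inequality gives $h(Tv)/h(0)\ge\{h(v)/h(0)\}^{T^2}$. Bernoulli's inequality finishes the proof. ∎

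**Lemma 3.** *Under $\nu$, $\mathrm{sd}(\theta_{jl})\le Cq^{1/3}\log q$ for all $1\le j,l\le q$.*

**Proof:** The density of $\theta_{12}$ is $e^{-2|t|}$ times an even log-concave function, so $E\theta_{12}^2\le1/2$. By exchangeability, it remains to treat $\theta_{11}$.

*The mean.* Write $\theta_{11}=\tau+x^\top B^{-1}x$, where $B$ omits row and column $1$ and $\tau\sim\mathrm{Ga}(a+1,1)$. The law of $(x,B)$ is that of Lemma 1 with $\Lambda=(K,1,\dots,1)$, reweighted by $e^{-x^\top B^{-1}x}$. By (F4),
$$E\theta_{11}\le a+1+3q^{2/3}\le4q^{2/3}.$$

*The average diagonal entry.* Let $\bar\theta=q^{-1}\sum_{j\ge1}\theta_{jj}$. Applying (F3) with $U_1=-a\log|\Theta|$, and then (F2), gives
$$\mathrm{Var}\,\bar\theta\le\frac1{aq^2}\sum_{j,l\ge1}E\theta_{jl}^2\le\frac{Cq^{1/3}}a\le Cq^{2/3}.$$

*The difference of two diagonal entries.* Now let $B$ omit rows and columns $1$ and $2$, and let $P$ be the conditional law given $B$. Let $Q$ be the log-concave law obtained from $P$ by removing the factor $e^{-2|\theta_{12}|}$.

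For $j=1,2$, let $x_j$ be the part of column $j$ in the rows of $B$, and put $z_j=B^{-1/2}x_j$. Then $\theta_{jl}=W_{jl}+z_j^\top z_l$ for $j,l\in\{1,2\}$, where $W$ is the Schur complement. Under $Q$, the variables $W,z_1,z_2$ are independent. We have $W_{jj}\sim\mathrm{Ga}(a+3/2,1)$, and $z_j$ has density proportional to $\exp(-\|z\|_2^2-2\|B^{1/2}z\|_1)$.

By (F3), $E_Q\|z_j\|_2^2\le q/2$ and $\mathrm{Var}_Q\|z_j\|_2^2\le2E_Q\|z_j\|_2^2$. Thus $m=E_Q\theta_{11}=E_Q\theta_{22}$ satisfies $m\le q$ and $\mathrm{Var}_Q\theta_{jj}\le2m$.

Under $Q$, the entry $\theta_{12}$ is symmetric and unimodal, with $E_Q|\theta_{12}|\le m\le q$. Hence $Q(|\theta_{12}|\le1)\ge1/(4q)$, and so $dP/dQ\le4e^2q$. Combining this bound with the exponential tails in (F2) gives
$$E_P(\theta_{jj}-m)^2\le Cm\log^2q,\qquad j=1,2 .$$
In particular, $m\le2E_P\theta_{11}+C\log^2q$. Averaging over $B$ yields $E(\theta_{11}-\theta_{22})^2\le Cq^{2/3}\log^2q$.

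By exchangeability and the triangle inequality,
$$\mathrm{sd}(\theta_{11})\le\mathrm{sd}(\bar\theta)+\{E(\theta_{11}-\theta_{22})^2\}^{1/2}\le Cq^{1/3}\log q .\qquad∎$$
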